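# Exact bandwidth conditions for almost sure kernel deconvolution under strongly mixing, ordinary smooth multiplicative errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mellin kernel estimator of the marginal density of $X_t$ at a point, in the model $Y_t=X_tU_t$ with independent stationary signal and error sequences. The kernel is smooth. The error density is known, is ordinary smooth of order $\kappa\ge1$, and satisfies regularity conditions met by the uniform and $\mathrm{Beta}(a,\kappa)$ laws. For arbitrary deterministic bandwidths with $b_n\to0$ and $nb_n\to\infty$, we give series tests that are necessary and sufficient for almost sure convergence in all models with a given strong mixing rate. The tests cover geometric rates and all polynomial rates $k^{-\theta}$ with $\theta\ne1$. Under geometric mixing, the estimator is strongly consistent at continuity points if $nb_n^{1+2\kappa}/(\log n\log\log n)$ is bounded away from zero. If this ratio tends to zero, it is almost surely unbounded in some model with an i.i.d. signal. In particular, the condition $nb_n^{1+2\kappa}\to\infty$ stated by Trong, Ha and Hung is not sufficient.

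## 1. Introduction

Let $(X_t)$ and $(U_t)$ be two independent, strictly stationary sequences of positive random variables. The marginal density $g$ of $U_t$ is known and the marginal density $f_X$ of $X_t$ is unknown. We want to estimate $f_X(x)$, for a fixed $x>0$, from
$$Y_t=X_tU_t,\qquad t=1,\dots,n. \tag{1.1}$$

With uniform errors, (1.1) is the multiplicative censoring model of Vardi [16]. For independent data, Belomestny and Goldenshluger [1] built a kernel estimator from the Mellin transform and obtained pointwise minimax rates. Brenner Miguel and Phandoidaen [4] allowed a dependent signal when estimating the survival function. In the additive model, Masry [10] gave sufficient conditions for uniform strong consistency with a mixing signal, and Kulik [9] studied long range dependence.

Trong, Ha and Hung [15] let both sequences in (1.1) be strongly mixing. Their Theorem 3.3 states that, under geometric mixing and for errors of order $\kappa$, the kernel estimator converges almost surely for every bandwidth sequence with $b_n\to0$ and $nb_n^{1+2\kappa}\to\infty$. The proof applies the Borel–Cantelli lemma to bounds that tend to zero but need not be summable. Some loss is to be expected, since a factor $\log\log n$ is already needed for independent data without errors (Deheuvels [5], Hall [8]).

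We determine which bandwidth sequences work. We assume a smooth kernel, regular errors of order $\kappa\ge1$, and deterministic bandwidths with $b_n\to0$ and $nb_n\to\infty$; see Section 2.3. No monotonicity of $b_n$ is required.

For independent data, the critical size of $nb_n^{1+2\kappa}$ is the expected $\log\log n$. Under geometric mixing it is $\log n\log\log n$. Thus even the condition $nb_n^{1+2\kappa}/\log n\to\infty$, which would make the bounds in [15] summable, is insufficient. Polynomial mixing changes the power of $b_n$. The boundary cases also differ: at the critical size every constant multiple fails for independent data, whereas every constant multiple succeeds under geometric mixing. To our knowledge, necessary and sufficient conditions were not previously available for deconvolution with dependent errors.

The loss comes from the behaviour of $f_X$ away from $x$. A narrow peak of $f_X$ passes the dependence of the errors directly to the observations. The mass of the peak at scale $b$ must tend to zero with $b$, but it can do so arbitrarily slowly.

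The dyadic form of our tests follows Prokhorov's criterion for the strong law [13]. Processes with long stays in small sets are a classical way of showing that mixing conditions are sharp; see Berbee [2] and Doukhan, Massart and Rio [7].

Section 2 recalls the estimator and lists the assumptions. Section 3 bounds the variance. Section 4 states the main results, Section 5 gives examples, and Section 6 contains the proofs.

## 2. Construction of the estimator

### 2.1. Mellin transform

For a density $f$ on $(0,\infty)$ and an integrable function $K$ on $\mathbb R$, put
$$f^{mt}(p)=\int_0^\infty u^{ip}f(u)\,du,\qquad K^{ft}(p)=\int_{\mathbb R}e^{ipv}K(v)\,dv.$$
The density of $Y_t$ satisfies $f_Y^{mt}=f_X^{mt}g^{mt}$.

### 2.2. The estimator

The estimator of [1, 15] is
$$\widehat f_n(x)=\frac1{2\pi}\int_{\mathbb R}x^{-1-ip}\,\frac{K^{ft}(pb_n)}{g^{mt}(p)}\,\frac1n\sum_{t=1}^nY_t^{ip}\,dp. \tag{2.1}$$
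The strong mixing coefficient $\alpha_X(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge k)$. The coefficients $\alpha_U$ and $\alpha_Y$ are defined in the same way, and $\alpha_Y\le\alpha_X+\alpha_U$ by independence [3].

A *model* is a pair of sequences as in (1.1), with the given error density $g$ and any density $f_X$.

### 2.3. Assumptions

The following assumptions hold throughout.

**Assumption A.**

- $(A_1)$ The kernel $K$ is real, $\int K=1$, $|K(v)|\le C(1+|v|)^{-3}$, and
$$|K^{ft}(p)|+|p\,(K^{ft})'(p)|\le C(1+|p|)^{-\kappa-2}.$$
- $(A_2)$ The bandwidths $b_n\in(0,1]$ are deterministic, $b_n\to0$ and $nb_n\to\infty$.

**Assumption B.**

- $(B_1)$ The function $ug(u)$ is bounded, and $|g^{mt}(p)|\ge c(1+|p|)^{-\kappa}$ for all $p$, where $c>0$ and $\kappa\ge1$.
- $(B_2)$ The density $g$ is bounded away from zero on some interval. Moreover, $p^\kappa g^{mt}(p)=Q(p)+o(1)$ as $p\to+\infty$, where $Q$ is a finite linear combination of functions $e^{ipz}$, $z\in\mathbb R$.

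**Remark 2.1.** Condition $(A_1)$ asks for more smoothness than [15]. It holds for every real Schwartz function of integral one, including the Gaussian-type kernels used there. Assumption B holds with $\kappa=1$ for the uniform law on $[u_1,u_2]$, $0\le u_1<u_2$, because
$$g^{mt}(p)=\frac{u_2^{1+ip}-u_1^{1+ip}}{(u_2-u_1)(1+ip)}.$$
By Stirling's formula it holds, with constant $Q$, for $\mathrm{Beta}(a,\kappa)$ whenever $a>0$ and $\kappa\ge1$. This covers all five error laws simulated in [15]. Condition $(B_2)$ is used only for necessity.

## 3. Preliminary results

Fourier inversion gives
$$\mathbb E\widehat f_n(x)=\int K(v)\,e^{-b_nv}f_X(xe^{-b_nv})\,dv.$$
This tends to $f_X(x)$ if $f_X$ is continuous at $x$ [12, Theorem 1A]. The bias is $O(b_n^s)$ if $f_X$ is $s$-Hölder near $x$ and $K$ has compact support and enough vanishing moments [1]. Dependence therefore affects only the centred estimator.

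The next bound needs no assumption on joint densities. Put
$$\omega(b)=\int_{\mathbb R}\frac{|f_X^{mt}(p/b)|^2}{(1+|p|)^2}\,dp.$$

**Theorem 3.1.** *Let Assumptions A and $(B_1)$ hold, and let $\sum_k\alpha_X(k)<\infty$. Then*
$$\operatorname{Var}\widehat f_n(x)\le\frac{C}{nb_n^{1+2\kappa}}\Big[1+\omega(b_n)\sum_{k\ge1}\min\Big\{1,\frac{\alpha_U(k)}{b_n}\Big\}\Big].$$
*For every density $f_X$ we have $\omega(b)\to0$ as $b\to0$. If $\int_0^\infty uf_X(u)^2\,du<\infty$, then $\omega(b)=O(b)$.*

## 4. Main results

Fix $s\ge0$ and set
$$\nu=\kappa+s,\qquad D_n=b_n^{-s}\big(\widehat f_n(x)-\mathbb E\widehat f_n(x)\big),\qquad \mathcal N_m=\{n:2^m\le n<2^{m+1}\}.$$
For $s=0$ and $f_X$ continuous at $x$, the statement $D_n\to0$ a.s. is strong consistency. For $s>0$, it says that the random error is almost surely negligible compared with $b_n^s$.

### 4.1. The criterion for independent data

**Theorem 4.1.** *Let Assumptions A and B hold, and consider the condition*
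$$\sum_m\exp\Big(-\lambda\min_{n\in\mathcal N_m}nb_n^{1+2\nu}\Big)<\infty\quad\text{for every }\lambda>0. \tag{4.1}$$

*(i) Let $\alpha_X(k)+\alpha_U(k)=O(k^{-\theta})$ for some $\theta>1+1/\nu$. Suppose that $\alpha_U(k)=0$ for large $k$, or that $\int uf_X(u)^2\,du<\infty$. Then (4.1) implies $D_n\to0$ a.s.*

*(ii) Let both sequences be i.i.d., with $f_Y$ positive on $(0,\infty)$. If (4.1) fails, then $\limsup|D_n|>0$ a.s. If the series diverges for every $\lambda$, then $\limsup|D_n|=\infty$ a.s.*

### 4.2. Summable mixing rates

Call a positive sequence $(a_k)$ a *regular rate* if $k^\theta a_k$ is eventually nonincreasing for some $\theta>1$. Examples are geometric rates, stretched exponential rates, and $k^{-\theta}$ with $\theta>1$. Define
$$L(b)=\min\{k\ge1:a_k\le b\}.$$

**Theorem 4.2.** *Let Assumptions A and B hold, and let $(a_k)$ be a regular rate. Then $D_n\to0$ a.s. in every model with $\alpha_X(k)+\alpha_U(k)=O(a_k)$ if and only if*
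$$\sum_m\exp\Big(-\lambda\min_{n\in\mathcal N_m}\frac{nb_n^{1+2\nu}}{L(b_n)}\Big)<\infty\quad\text{for some }\lambda>0. \tag{4.2}$$
*If (4.2) fails, there is a model in which $(X_t)$ is i.i.d., $f_X$ is positive and infinitely differentiable near $x$, $\alpha_U(k)\le a_k$ for all $k\ge1$, and $\limsup|D_n|=\infty$ a.s.*

Note the change of quantifier between (4.1) and (4.2).

### 4.3. Nonsummable polynomial rates

**Theorem 4.3.** *Let Assumptions A and B hold, and let $0<\theta<1$. Then $D_n\to0$ a.s. in every model with $\alpha_X(k)+\alpha_U(k)=O(k^{-\theta})$ if and only if*
$$\sum_m\ \max_{n\in\mathcal N_m}\ n^{-\theta}b_n^{-(1+\nu)(1+\theta)}<\infty. \tag{4.3}$$
*If (4.3) fails, there is a model as in the last sentence of Theorem 4.2, with $a_k=k^{-\theta}$.*

On $\mathcal N_m$ we have $\log n\asymp m$. Also, $L(b)\asymp\log(1/b)$ for a geometric rate and $L(b)\asymp b^{-1/\theta}$ for a polynomial one. Substitution in the three tests gives the following.

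**Corollary 4.4.** *Let Assumptions A and B hold, and let $nb_n^{\chi}\asymp(\log n)^u(\log\log n)^w$, with $\chi$ as in the table. Then $D_n\to0$ a.s. in every model of the class exactly when the last column holds.*

| Class of models | $\chi$ | Condition |
|---|---|---|
| i.i.d. | $1+2\nu$ | $u>0$, or $u=0$ and $w>1$ |
| geometric mixing | $1+2\nu$ | $u>1$, or $u=1$ and $w\ge1$ |
| rate $k^{-\theta}$, $\theta>1$ | $1+2\nu+1/\theta$ | $u>0$, or $u=0$ and $w\ge1$ |
| rate $k^{-\theta}$, $0<\theta<1$ | $(1+\nu)(1+1/\theta)$ | $u>1/\theta$, or $u=1/\theta$ and $w>1/\theta$ |

**Remark 4.5.** The negative results concern the estimator (2.1), not all estimators. The rate $k^{-1}$ and errors of order $\kappa<1$ are not treated.

## 5. Examples

### 5.1. Multiplicative censoring

Let $U_t$ be uniform on $(0,1)$, so that $\kappa=1$. Take $s=0$ and densities continuous at $x$. Each bandwidth below satisfies the condition $nb_n^3\to\infty$ of [15].

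- If $nb_n^3=c\log\log n$, strong consistency fails for i.i.d. errors and an i.i.d. log-normal signal, however large $c$ is.
- If $nb_n^3=\log n\sqrt{\log\log n}$, it holds in every i.i.d. model. Yet $\widehat f_n(x)$ is almost surely unbounded in some geometrically mixing model.
- If $nb_n^3=c\log n\log\log n$, it holds in every geometrically mixing model, however small $c>0$ is.

### 5.2. Cox–Ingersoll–Ross signal

The Cox–Ingersoll–Ross signal considered in [15] is geometrically mixing and has a gamma marginal, so $\int uf_X^2<\infty$. Theorem 4.1(i) therefore applies to all errors that satisfy $(B_1)$ and $\alpha_U(k)=O(k^{-2-\delta})$ for some $\delta>0$. For this signal, $nb_n^{1+2\kappa}/\log\log n\to\infty$ is enough for strong consistency.

## 6. Proofs

Replacing $X_t$ by $X_t/x$, we assume $x=1$. Put
$$\xi_t=\log X_t,\qquad \varepsilon_t=\log U_t,\qquad Z_t=\xi_t+\varepsilon_t.$$
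Let $F$ and $\gamma$ be the densities of $\xi_t$ and $\varepsilon_t$. By $(B_1)$, $\gamma$ is bounded. Define the real functions
$$h_b(z)=\frac{b^{1+\kappa}}{2\pi}\int e^{ipz}\frac{K^{ft}(pb)}{g^{mt}(p)}\,dp,\qquad \dot h_b=b\,\partial_bh_b.$$
With $S_n(h)=\sum_{t=1}^n\big(h(Z_t)-\mathbb Eh(Z_t)\big)$, we have
$$D_n=\frac{S_n(h_{b_n})}{nb_n^{1+\nu}}. \tag{6.1}$$

### 6.1. Proof of Theorem 3.1

**Lemma 6.1.** *Let $0<b\le1$, $h\in\{h_b,\dot h_b\}$ and $\bar h(e)=\mathbb Eh(\xi_0+e)$. With $C$ depending only on $g$ and $K$,*
$$\|h\|_\infty\le C,\qquad\|h\|_2^2\le Cb,\qquad\|\bar h\|_\infty^2\le C\omega(b),\qquad\|\bar h\|_2^2\le Cb\,\omega(b).$$

*Proof.* Write $h(z)=(2\pi)^{-1}\int e^{ipz/b}H(p)\,dp$. For $h_b$ we have $H(p)=b^\kappa K^{ft}(p)/g^{mt}(p/b)$. For $\dot h_b$, replace $K^{ft}$ by $(1+\kappa)K^{ft}+p(K^{ft})'$. In both cases $|H(p)|\le C(1+|p|)^{-2}$.

The function $\bar h$ has the same representation with $H(p)f_X^{mt}(p/b)$ in place of $H(p)$. The bounds follow from the Cauchy–Schwarz inequality and Plancherel's theorem. $\square$

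We use the inequality of Dehling and Philipp [6, Lemma 2.2]. If $V,V'$ are bounded random elements of a separable Hilbert space, then
$$|\mathbb E\langle V,V'\rangle-\langle\mathbb EV,\mathbb EV'\rangle|\le C_0\,\alpha\big(\sigma(V),\sigma(V')\big)\,\|V\|_\infty\|V'\|_\infty, \tag{6.2}$$
where $C_0$ is an absolute constant.

*Proof of Theorem 3.1.* Fix $k\ge1$ and work in the $L^2$ space of the law of $(\varepsilon_0,\varepsilon_k)$. Put $\Phi_0(z)=h(z+\varepsilon_0)$ and $\Phi_k(z)=h(z+\varepsilon_k)$. For every $z$, their squared norms are at most $\|\gamma\|_\infty\|h\|_2^2\le Cb$. Since the two sequences are independent,
$$\operatorname{Cov}\big(h(Z_0),h(Z_k)\big)=\Big[\mathbb E\langle\Phi_0(\xi_0),\Phi_k(\xi_k)\rangle-\langle\mathbb E\Phi_0(\xi_0),\mathbb E\Phi_k(\xi_k)\rangle\Big]+\operatorname{Cov}\big(\bar h(\varepsilon_0),\bar h(\varepsilon_k)\big).$$
By (6.2), the bracket has modulus at most $Cb\,\alpha_X(k)$. The modulus of the last term is bounded both by $\|\gamma\|_\infty\|\bar h\|_2^2$ and by $C_0\alpha_U(k)\|\bar h\|_\infty^2$. Also $\mathbb Eh(Z_0)^2\le Cb$. Hence, for all $n$ and $h\in\{h_b,\dot h_b\}$,
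$$\operatorname{Var}S_n(h)\le Cn\Big[b+\omega(b)\sum_{k\ge1}\min\{b,\alpha_U(k)\}\Big]. \tag{6.3}$$
This gives the variance bound. The Riemann–Lebesgue lemma and dominated convergence give $\omega(b)\to0$. Plancherel's theorem gives $\omega(b)\le2\pi b\int uf_X^2$. $\square$

### 6.2. Proof of sufficiency in Theorems 4.1–4.3

We use the following form of Rio's inequality [14, Theorem 6.1]. Consider a centred stationary sequence, bounded by $M$, with mixing coefficients $\alpha$ and partial sums $S_k$. Let $q\ge1$ be an integer, and suppose that $\operatorname{Var}S_k\le kv$ for $k\le q$. Then, for $y\ge qM$,
$$\mathbb P\Big(\max_{k\le N}|S_k|\ge4y\Big)\le4\Big(1+\frac{yqM}{Nv}\Big)^{-y/(2qM)}+\frac{8NM\alpha(q)}y. \tag{6.4}$$
By Lemma 6.1, one constant $M$ serves for all our summands.

**Step 1: reduction to dyadic cells.** Put $N=2^{m+1}$. Say that $j$ is *visited* in block $m$ if $2^{-j-1}<b_n\le2^{-j}$ for some $n\in\mathcal N_m$. Let $j_m$ be the largest visited value. The smallest visited value tends to infinity with $m$.

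For a visited $j$, put $\beta=2^{-j}$ and
$$R(h)=\max_{k\le N}|S_k(h)|,\qquad R_{m,j}=\sup_{\beta/2\le b\le\beta}R(h_b),\qquad y_0=\epsilon N\beta^{1+\nu}.$$
By (6.1) and the Borel–Cantelli lemma, it suffices to prove that, for every $\epsilon>0$,
$$\sum_m\sum_{j\text{ visited}}\mathbb P(R_{m,j}\ge12y_0)<\infty. \tag{6.5}$$

Since $\log2<1$,
$$R_{m,j}\le R(h_\beta)+\int_{\beta/2}^\beta R(\dot h_b)\frac{db}b\le R(h_\beta)+4y_0+\int_{\beta/2}^\beta\big(R(\dot h_b)-4y_0\big)_+\frac{db}b.$$
Suppose that $\mathbb P(R(h)\ge4y)\le\varphi(y)$ for all $y\ge y_0$ and all functions $h$ appearing on the right. Markov's inequality then gives
$$\mathbb P(R_{m,j}\ge12y_0)\le\varphi(y_0)+\frac1{y_0}\int_{y_0}^\infty\varphi(y)\,dy. \tag{6.6}$$

**Step 2: Theorem 4.3.** The covariances at lag $k$ are at most $Ck^{-\theta}$, so we may take $v=Cq^{1-\theta}$. With $q=\lfloor y/(2M)\rfloor$, the exponent $y/(2qM)$ is at least one, and (6.4) gives $\varphi(y)=CNy^{-1-\theta}$. For $y<2M$ this bound is trivial.

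By (6.6), each term of (6.5) is at most $CN^{-\theta}2^{j(1+\nu)(1+\theta)}$. The sum over $j\le j_m$ is at most a constant times the $m$th term of (4.3). This proves sufficiency in Theorem 4.3.

**Step 3: the variance in Theorems 4.1(i) and 4.2.** For Theorem 4.1(i), set $L\equiv1$. For a regular rate, the definition of $L$ gives, as $b\to0$,
$$L(b)\to\infty,\qquad L(b)\le C/b,\qquad a_k\le b\,(L(b)/k)^\theta\quad(k\ge L(b)). \tag{6.7}$$
In particular, $\sum_k\min\{b,a_k\}\le CbL(b)$.

By (6.3), throughout the cell we may therefore take
$$v=\vartheta_j\,\beta L(\beta),$$
where the positive numbers $\vartheta_j$ are bounded in Theorem 4.1(i) and tend to zero in Theorem 4.2.

Let $T_m$ be the minimum in (4.1) or (4.2). Either condition forces $T_m\to\infty$. Since $L$ is nonincreasing,
$$T:=\frac{N\beta^{1+2\nu}}{L(\beta)}\ge2^{j_m-j}\,T_m. \tag{6.8}$$
Thus $T\ge1$ for large $m$, and $j_m=O(m)$.

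**Step 4: the mixing term.** Take $q=\lfloor y/(Mm^2)\rfloor$. We claim that there is $\eta>0$ such that, for large $m$, all visited $j$ and all $y\ge y_0$,
$$q\ge1,\qquad N\alpha_Y(q)/y\le N^{-\eta}(y_0/y)^2. \tag{6.9}$$

In Theorem 4.1(i), the inequality $T\ge1$ gives $y_0\ge\epsilon N^{\nu/(1+2\nu)}$. Moreover, $N\alpha_Y(q)/y\le Cm^{2\theta}Ny^{-1-\theta}$. The claim follows because $(1+\theta)\nu>1+2\nu$.

In Theorem 4.2, (6.7) gives $N\le CT\beta^{-2-2\nu}$. Hence $\max\{T,1/\beta\}\ge cN^{1/(3+2\nu)}$. Since $y_0/L(\beta)=\epsilon T\beta^{-\nu}$, we have $q\ge L(\beta)$ for large $m$. By (6.7) again,
$$N\alpha_Y(q)/y\le Cm^{2\theta}\,T^{-\theta}\beta^{\nu(\theta-1)}\,(y_0/y)^{1+\theta}.$$
As $\theta>1$, this proves (6.9).

**Step 5: summation.** Use $\log(1+z)\ge\frac12\min\{1,z\}$ and $y/(qM)\ge m^2$. The first term of (6.4) is then at most
$$4e^{-y^2/(4Nv)}+4e^{-m^2/4}.$$
We may take $\varphi(y)=0$ for $y>NM$. Since $y_0^2/(Nv)=\epsilon^2T/\vartheta_j\ge1$ for large $m$, (6.6) and (6.9) yield
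$$\mathbb P(R_{m,j}\ge12y_0)\le C\exp\Big(-\frac{\epsilon^2T}{4\vartheta_j}\Big)+CN^{-\eta}.$$

In Theorem 4.1(i), $\epsilon^2/(4\vartheta_j)\ge\lambda$ for some $\lambda>0$. In Theorem 4.2, the same inequality holds for large $m$ with the $\lambda$ of (4.2), because $\vartheta_j\to0$. By (6.8), the inner sum in (6.5) is at most $Ce^{-\lambda T_m}+Cm2^{-\eta m}$ for large $m$. This is summable. $\square$

### 6.3. Proof of Theorem 4.1(ii)

**Lemma 6.2.** *After replacing all $h_b$ by $-h_b$ if necessary, there are $z_0\in\mathbb R$, a compact interval $I\not\ni0$ of positive length, and $c_0,\delta,b_0>0$ such that*
$$h_b\big(z_0+b(v+w)\big)\ge c_0\qquad(v\in I,\ 0\le w\le\delta,\ b\le b_0).$$

*Proof.* By Assumption B, $\liminf_{p\to\infty}|Q(p)|>0$. Since $Q$ is almost periodic, $\inf|Q|>0$. Thus $1/Q$ is a nonzero uniformly almost periodic function, so it has a nonzero Bohr coefficient:
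$$d=\lim_{P\to\infty}\frac1P\int_0^P\frac{e^{ipz_0}}{Q(p)}\,dp\ne0\quad\text{for some }z_0.$$
By dominated convergence, uniformly in $v$,
$$h_b(z_0+bv)=\frac1\pi\operatorname{Re}\int_0^\infty e^{ipv}p^\kappa K^{ft}(p)\,\frac{e^{iz_0p/b}}{Q(p/b)}\,dp+o(1).$$
The last fraction is bounded, and its average over every interval tends to $d$. It therefore tends to $d$ weak-$*$ in $L^\infty(0,\infty)$. Hence $h_b(z_0+bv)$ converges to
$$\Psi(v)=\frac1\pi\operatorname{Re}\Big(d\int_0^\infty e^{ipv}p^\kappa K^{ft}(p)\,dp\Big).$$
The convergence is locally uniform, because the bound on $H$ in the proof of Lemma 6.1 gives equicontinuity in $v$. The function $\Psi$ is the Fourier transform of a nonzero integrable function. So it is continuous and does not vanish at some point $v\ne0$. $\square$

For the next lemma, suppose that the data are built from a $\sigma$-field $\mathcal G$ and independent fair signs $(\sigma_t)$, which are independent of $\mathcal G$. Suppose that, given $\mathcal G$, each $Z_u$ depends on at most one sign $\sigma_t$, with $t\le u$. Then
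$$S_n(h_{b_n})=A+\sum_{t\le n}\sigma_td_t,$$
a finite sum with $\mathcal G$-measurable coefficients that depend on $n$.

**Lemma 6.3.** *Let $m$ range over an infinite set of integers of one parity. Let $n_m\in\mathcal N_m$, and let $G_m,\Delta_m,y_m$ be positive numbers with $y_m\le G_m\Delta_m/3$. Let $B_m$ be the event that, for $n=n_m$, at least $G_m$ of the coefficients $d_t$ with $n/2<t\le n$ are at least $\Delta_m$. Then $|S_{n_m}(h_{b_{n_m}})|\ge y_m$ infinitely often, almost surely on the event*
$$\sum_m\mathbf 1_{B_m}\exp\Big(-\frac{24y_m^2}{G_m\Delta_m^2}\Big)=\infty.$$
*This event has probability one if $\mathbb P(B_m)\to1$ and the series without the indicators diverges.*

*Proof.* We use the standard grouping argument for Rademacher sums; compare [11]. On $B_m$, let $G\ge G_m$ be the number of large coefficients. Condition on $\mathcal G$ and on all the other signs. By symmetry, we may assume that the part of the sum fixed by the conditioning is nonnegative.

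Split the $G$ terms into $u=\lceil8y_m^2/(G\Delta_m^2)\rceil\le G$ groups, each of size at least $G/(2u)$. The sum $\Sigma$ over a group is symmetric and satisfies $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\Big(\Sigma\ge\tfrac12\Delta_m\sqrt{G/(2u)}\Big)\ge\tfrac3{32}>e^{-3}.$$
If this happens in every group, the total is at least $y_m$. So the conditional probability of $|S_{n_m}|\ge y_m$ is at least $\exp\big(-3-24y_m^2/(G_m\Delta_m^2)\big)$.

The intervals $(n_m/2,n_m]$ are disjoint. The first assertion now follows from Lévy's conditional Borel–Cantelli lemma, applied with the filtration $\mathcal G\vee\sigma(\sigma_t:t\le n_m)$.

For the last assertion, denote the exponentials by $q_m$. If the event $E=\{\sum q_m\mathbf 1_{B_m}\le C\}$ had positive probability, we would get $C\ge\sum q_m\mathbb P(B_m\cap E)=\infty$. $\square$

*Proof of Theorem 4.1(ii).* Let $n_m$ attain the minimum $T_m$ in (4.1), and write $n=n_m$, $b=b_{n_m}$. Represent $Z_t=Z_t^{\sigma_t}$, where the variables $Z_t^\pm$ are i.i.d. and generate $\mathcal G$. Then
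$$d_t=\tfrac12\big(h_b(Z_t^+)-h_b(Z_t^-)\big).$$
The density $F*\gamma$ is continuous and positive at $z_0$. Lemma 6.2 therefore gives $\mathbb P(h_b(Z_t^+)\ge c_0)\ge cb$. Also $\mathbb P(h_b(Z_t^-)>c_0/2)\le Cb$, by Chebyshev's inequality.

So the number of $t\in(n/2,n]$ with $d_t\ge c_0/4$ is binomial, with mean at least $2c'nb\to\infty$ for some $c'>0$. Take
$$G_m=c'nb,\qquad \Delta_m=c_0/4,\qquad y_m=\epsilon nb^{1+\nu}.$$
Then $\mathbb P(B_m)\to1$, $y_m\le G_m\Delta_m/3$ for large $m$, and $24y_m^2/(G_m\Delta_m^2)=C\epsilon^2T_m$.

If $\sum e^{-\lambda T_m}=\infty$, the series diverges along one parity. Lemma 6.3 gives $\limsup|D_n|\ge\sqrt{\lambda/C}$ a.s., which proves both claims. $\square$

### 6.4. Construction of the dependent models

Choose $e_*\ne z_0$ in the interior of an interval on which $\gamma\ge\gamma_*>0$. Put $t_*=z_0-e_*\ne0$. Let $J=\bigcup_{1/2\le c\le1}cI$, which is a compact interval not containing zero.

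**The errors.** Consider *types* $\tau=1,2,\dots$, with nondecreasing integer lengths $L_\tau$, scales $\beta_\tau$ and probabilities $p_\tau$. Put $\pi_\tau=p_\tau L_\tau$, and let $u_\tau$ be the uniform density on $e_*+\beta_\tau J$. We require
$$\sum_\tau\pi_\tau u_\tau\le\gamma/2, \tag{6.10}$$
which implies $\sum\pi_\tau\le1/2$.

Independently for each $t\in\mathbb Z$, start at most one *run*, of type $\tau$ with probability $p_\tau$. This run covers the times $t,\dots,t+L_\tau-1$. Its value is $E_t^{\sigma_t}$, where $E_t^+\sim u_\tau$, $E_t^-\sim\gamma$ and the fair sign $\sigma_t$ are independent.

Almost surely, each time $u$ is covered by finitely many runs. Among them, the one of largest type *governs* $u$, with ties going to the latest start. Let $\varepsilon_u$ be the value of that run. If no run covers $u$, put $\varepsilon_u=V_u$, where $(V_u)$ is an independent i.i.d. sequence.

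**Lemma 6.4.** *The law of $V_u$ can be chosen so that the stationary sequence $(\varepsilon_u)$ has marginal density $\gamma$. Moreover,*
$$\alpha_U(k)\le\sum_{\tau:\,L_\tau>k}\pi_\tau.$$

*Proof.* Time zero is governed by a run of type $\tau$ with some probability $\tilde\pi_\tau\le\pi_\tau$. This event depends only on starting times and types. The runs therefore contribute $\sum\tilde\pi_\tau(u_\tau+\gamma)/2\le\gamma/2$ to the marginal density. Give $V_u$ the normalised remainder.

Now delete all runs starting at times $t\le0$. The resulting sequence at times $u\ge k$ is independent of $(\varepsilon_u)_{u\le0}$. It agrees with $(\varepsilon_u)_{u\ge k}$ unless a deleted run covers $k$. The probability of that is at most $\sum_\tau p_\tau(L_\tau-k)_+$, and it bounds $\alpha_U(k)$. $\square$

**The signal.** Let $(\xi_t)$ be i.i.d. with density
$$F=\sum_{l\ge0}2^{-l-1}F_l.$$
Here $F_0$ is standard normal, and $F_l$ is uniform on $[t_*,t_*+w_l]$ for $l\ge1$. The widths $|t_*|/2\ge w_1\ge w_2\ge\dots>0$ will be chosen in stages. Whatever their values, $F$ is positive and infinitely differentiable near zero.

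Let $\mathcal G$ be generated by everything except the signs. Then Lemma 6.3 applies.

**Counting useful runs.** Take $n=n_m\in\mathcal N_m$ and $b=b_n$, and assign to $m$ a type $\tau$ with
$$\beta_\tau/2\le b\le\beta_\tau,\qquad L_\tau\le n/4. \tag{6.11}$$
Fix a stage $l\ge1$, and let $c_l$ be the constant in Lemma 6.5 below. Call a time $t\in(n/2,3n/4]$ *promising* if a run of type $\tau$ starts at $t$ and
$$\frac12\sum_{u=t}^{t+L_\tau-1}\big(h_b(\xi_u+E_t^+)-h_b(\xi_u+E_t^-)\big)\ge c_lL_\tau. \tag{6.12}$$
Call it *good* if, in addition, the run governs all the times it covers. At a good time, the left side of (6.12) is the coefficient $d_t$.

**Lemma 6.5.** *There are constants $c_l=c2^{-l}\le1$, with $c>0$ depending only on $g$ and $K$, and numbers $b^{(l)}>0$, depending also on $w_1,\dots,w_{l-1}$, with the following property.*

*Take finitely many indices $m$ of one parity, each satisfying (6.11) and $w_l/\delta\le b_{n_m}\le b^{(l)}$. Let $\tau(m)$ be their types and $\tau_0$ the smallest of these. The expected total number $\mu$ of promising times is at least $\sum_mc_lp_{\tau(m)}n_m/8$, and*
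$$\mathbb P(\text{fewer than }\mu/2\text{ good times})\le\frac{32}\mu+8\sum_{\tau\ge\tau_0}\pi_\tau.$$

*Proof.* Condition on a run of type $\tau$ starting at $t$. With probability at least $|I|/(2|J|)$, we have $E_t^+\in e_*+bI$. For $e$ in that set, apply Lemma 6.2 to the components $F_k$ with $k\ge l$, and the Cauchy–Schwarz inequality to the others. This gives
$$\mathbb Eh_b(\xi_0+e)\ge2^{-l}c_0-C\sqrt b\,\max_{k<l}\|F_k\|_2.$$
Also $|\mathbb Eh_b(\xi_0+E_t^-)|\le C\sqrt b$.

Let $W$ be the left side of (6.12) divided by $L_\tau$. If $b^{(l)}$ is small enough, then $\mathbb E(W\mid E_t^+=e)\ge2^{-l-2}c_0$ for these $e$. Since $W\le C$, it exceeds $2^{-l-3}c_0$ with conditional probability at least $2^{-l-3}c_0/C$. So, for small $c$, each time is promising with probability at least $c_lp_\tau$. There are at least $n/8$ candidate times, which gives the bound on $\mu$.

Let $\mathbf 1_t$ indicate that $t$ is promising. Two such indicators are independent unless their time intervals overlap. In that case they belong to the same $m$, and $\mathbb E\mathbf 1_t\mathbf 1_{t'}\le p_\tau\mathbb E\mathbf 1_t$ for $t\ne t'$. The variance of the count is therefore at most $\mu(1+2\max\pi_\tau)\le2\mu$. By Chebyshev's inequality, the count is below $3\mu/4$ with probability at most $32/\mu$.

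A promising time is good unless its run meets another run of type $\tau'\ge\tau$. That event is independent of $\mathbf 1_t$ and has probability at most
$$\sum_{\tau'\ge\tau}p_{\tau'}(L_\tau+L_{\tau'})\le2\sum_{\tau'\ge\tau_0}\pi_{\tau'}.$$
By Markov's inequality, at least $\mu/4$ promising times are lost with probability at most $8\sum_{\tau'\ge\tau_0}\pi_{\tau'}$. $\square$

### 6.5. Proof of necessity in Theorem 4.2

If $\liminf nb_n^{1+2\nu}<\infty$, the series in (4.1) diverges for every $\lambda$. Theorem 4.1(ii), with a log-normal signal, then supplies the required model. We may therefore assume
$$nb_n^{1+2\nu}\to\infty. \tag{6.13}$$
Let $n_m$ attain the minimum $T_m$ in (4.2). Since (4.2) fails, there is one parity along which $\sum e^{-\lambda T_m}=\infty$ for every $\lambda$. We use only that parity.

Index the types by $j\ge j_0$, and put
$$\beta_j=2^{-j},\qquad L_j=L(2^{-j-1}),\qquad\pi_j=\eta2^{-j}.$$
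The intervals $2^{-j}J$ have bounded overlap, so (6.10) holds for large $j_0$ and small $\eta\le1/4$. If $L_j>k$, then $2^{-j-1}<a_k$. Lemma 6.4 thus gives $\alpha_U(k)\le4\eta a_k\le a_k$.

Write $n=n_m$ and $b=b_{n_m}$. Assign to $m$ the type $j$ with $2^{-j-1}<b\le2^{-j}$. Then $L(b)\le L_j\le C/b$. By (6.13), condition (6.11) holds for large $m$, and $np_j\ge cnb^2\to\infty$.

At stage $l$, take
$$G_m=c_lp_jn/16,\qquad\Delta_m=c_lL_j,\qquad y_m=l\,nb^{1+\nu}.$$
For a constant $C_l$ that does not depend on $m$ or on the widths,
$$\frac{y_m}{G_m\Delta_m}\le C_lb^\nu,\qquad\frac{24y_m^2}{G_m\Delta_m^2}\le C_lT_m.$$

Suppose $w_1,\dots,w_{l-1}$ have been chosen. Choose a finite set $\mathcal S_l$ of indices, beyond all earlier ones, with
$$\sum_{m\in\mathcal S_l}e^{-C_lT_m}\ge1.$$
Take it so far out that each of its indices satisfies (6.11) and
$$b\le b^{(l)},\qquad C_lb^\nu\le\frac13,\qquad\frac{16}{G_m}+8\sum_{j'\ge j}\pi_{j'}\le\frac1l.$$
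Then choose $w_l\le\delta\min_{m\in\mathcal S_l}b_{n_m}$, respecting the ordering of the widths.

In the resulting model, Lemma 6.5, applied to one index at a time, gives $\mathbb P(B_m)\ge1-1/l$ for $m\in\mathcal S_l$. Now apply Lemma 6.3 to $\bigcup_l\mathcal S_l$. Almost surely, infinitely many stages $l$ contain an index with $|D_{n_m}|\ge l$. $\square$

### 6.6. Proof of necessity in Theorem 4.3

As before, we may assume (6.13). Let $n_m$ attain the maximum in (4.3), and put
$$z_m=n_mb_{n_m}^{1+\nu},\qquad r_m=\min\{1,n_mz_m^{-1-\theta}\}.$$
Then $z_m\to\infty$, and $\sum r_m=\infty$ along one parity. We use only that parity, and only indices with $z_m\ge1$.

**Step 1: thinning.** Group the indices according to $\lfloor\log_2z_m\rfloor$. Each group is finite. From each group, keep one index with the largest $r_m$.

The sum of the retained $r_m$ still diverges. This is clear if $r_m=1$ infinitely often. Otherwise $r_m=n_mz_m^{-1-\theta}$ eventually, and the geometric growth of $n_m$ bounds the sum over a group by a constant times its largest term. Order the retained indices by increasing $z_m$.

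**Step 2: the stages.** Put $\eta_l=\eta\,(c_l/(4l))^{1+\theta}$, with $\eta>0$ to be fixed below. At stage $l$, choose a finite set $\mathcal S_l$ of retained indices, later in the order than all earlier ones, with
$$\frac{8l}{c_l\eta_l}\le\sum_{m\in\mathcal S_l}r_m\le\frac{8l}{c_l\eta_l}+1.$$
Give each $m\in\mathcal S_l$ its own type, numbered in the same order:
$$\beta_\tau=b_{n_m},\qquad L_\tau=\lceil3lz_m/c_l\rceil\le4lz_m/c_l,\qquad p_\tau=\eta_lr_m/n_m.$$
For a constant $C_l$ independent of $m$,
$$L_\tau/n_m\le C_lb_{n_m}^{1+\nu},\qquad\pi_\tau\|u_\tau\|_\infty\le C_lr_mb_{n_m}^\nu.$$

Take $\mathcal S_l$ so far out that:

- condition (6.11) holds and $b_{n_m}\le b^{(l)}$ for each of its indices;
- the supports of its densities $u_\tau$ lie where $\gamma\ge\gamma_*$;
- its total contribution to $\sum\pi_\tau\|u_\tau\|_\infty$ is at most $2^{-l-1}\gamma_*$.

Then choose $w_l$ as in Section 6.5. Condition (6.10) holds for the resulting family of types.

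**Step 3: the mixing rate.** The choice of $\eta_l$ gives
$$\pi_\tau\le\eta_lz_m^{-1-\theta}L_\tau\le\eta L_\tau^{-\theta}.$$
By Step 1 and the monotonicity of $l/c_l$, the lengths are nondecreasing and satisfy $L_{\tau+k}\ge\frac38\,2^kL_\tau$. Lemma 6.4 therefore gives $\alpha_U(k)\le C_\theta\,\eta\,k^{-\theta}$, where $C_\theta$ depends only on $\theta$. Fix $\eta\le1/C_\theta$.

**Step 4: divergence.** Apply Lemma 6.5 to the whole set $\mathcal S_l$. Here $\mu\ge l$, and the tail sums of $\pi_\tau$ tend to zero. So the probability that stage $l$ contains a good time tends to one. It follows that, almost surely, infinitely many stages contain a good time.

At such a time, $d_t\ge c_lL_\tau\ge3lz_m$. Lemma 6.3, with $G_m=1$, $\Delta_m=3lz_m$ and $y_m=lz_m$ for $m\in\mathcal S_l$, gives $\limsup|D_n|=\infty$ a.s. $\square$

## References

1. D. Belomestny and A. Goldenshluger, Nonparametric density estimation from observations with multiplicative measurement errors, *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020). arXiv:1709.00629.
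2. H. Berbee, Convergence rates in the strong law for bounded mixing sequences, *Probab. Theory Related Fields* 74 (1987).
3. R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.* 2 (2005).
4. S. Brenner Miguel and N. Phandoidaen, Multiplicative deconvolution in survival analysis under dependency. arXiv:2107.05267.
5. P. Deheuvels, Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité, *C. R. Acad. Sci. Paris Sér. A* 278 (1974).
6. H. Dehling and W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, *Ann. Probab.* 10 (1982).
7. P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.* 30 (1994).
8. P. Hall, Laws of the iterated logarithm for nonparametric density estimators, *Z. Wahrsch. Verw. Gebiete* 56 (1981).
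9. R. Kulik, Nonparametric deconvolution problem for dependent sequences, *Electron. J. Stat.* 2 (2008).
10. E. Masry, Strong consistency and rates for deconvolution of multivariate densities of stationary processes, *Stochastic Process. Appl.* 47 (1993).
11. S. J. Montgomery-Smith, The distribution of Rademacher sums, *Proc. Amer. Math. Soc.* 109 (1990).
12. E. Parzen, On estimation of a probability density function and mode, *Ann. Math. Statist.* 33 (1962).
13. Yu. V. Prokhorov, Some remarks on the strong law of large numbers, *Theory Probab. Appl.* 4 (1959).
14. E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.
15. Dang Duc Trong, Hoang Van Ha and Thai Phuc Hung, Nonparametric density estimation for stationary processes under multiplicative measurement errors. arXiv:2403.13410 (March 2024).
16. Y. Vardi, Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation, *Biometrika* 76 (1989).
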